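\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dv}{d_{\mathrm{var}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Universal Polynomial-Time Channel Resolvability\\ Is Equivalent to a Circuit Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study channel resolvability with non-random coding in polynomial time, for all input distributions and channels that can be sampled by small circuits. We prove that one deterministic polynomial-time encoder attains the information-spectrum bound for all of them, up to logarithmically many extra bits and a vanishing extra error, if and only if some function computable in time $2^{O(m)}$ requires entropy circuits of size $2^{\Omega(m)}$. This lower bound is unproved, but it follows from a standard assumption in derandomization. It is also equivalent to the corresponding statement for channel coding with a logarithmic shared seed and an unrestricted decoder. A similar equivalence, with a weaker error bound, holds for resolvability of classical-quantum channels.
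\end{abstract}

\section{Introduction}
Random coding shows that good codes exist, but it does not exhibit one. This applies both to Shannon's channel coding theorem \cite{Shannon} and to the channel resolvability theorem of Han and Verd\'u \cite{HV}. Feinstein gave a non-random proof of the former \cite{Feinstein}. Takahashi and Watanabe recently gave a non-random proof of the latter by the multiplicative weight update (MWU) algorithm \cite{TW}.

Their asymptotic result concerns discrete memoryless channels (DMCs), and they asked for extensions to general channels and to quantum channels. They later treated memoryless classical-quantum channels \cite{TWq}. Both algorithms keep weights on the whole output space, so their running time is exponential in the block length. Efficient codes are known for i.i.d.\ inputs, for example polar codes \cite{CBK}. However, the theorem of Han and Verd\'u holds for arbitrary inputs and channels, and it has a simple meaning: whatever randomness a sampler consumes, the output of a channel can be reproduced from about as many bits as the channel conveys. We ask whether this saving can be realized by non-random coding in polynomial time.

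In this paper, we determine exactly what is needed for a universal encoder to do so. We allow every input distribution and every channel that can be sampled by circuits of size $s$. No stationarity or independence is assumed. We show that the following statements are equivalent (Theorem~\ref{thm:main}).
\begin{itemize}
\item One deterministic polynomial-time encoder attains the information-spectrum bound for resolvability, with $O(\log s)$ extra bits and $o(1)$ extra error.
\item One deterministic polynomial-time encoder with $O(\log s)$ shared random bits attains the information-spectrum bound for channel coding, with the same losses. The decoder need not be efficient.
\item Some function computable in time $2^{O(m)}$ cannot be decided by comparing the output entropy of a circuit of size $2^{\varepsilon m}$ with a threshold.
\end{itemize}
We do not prove the third statement. Some circuit lower bound is unavoidable even for a non-universal encoder and one fixed DMC of positive capacity: handling all efficiently samplable inputs at any rate below $\log|{\cal X}|$ implies $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ (Proposition~\ref{prop:barrier}). We also prove an equivalence for classical-quantum channels (Theorem~\ref{thm:quantum}).

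The closest earlier work is in complexity theory. For a noiseless channel, our encoder is a non-Boolean pseudorandom generator in the sense of Dubrov and Ishai \cite{DI}. Artemenko and Shaltiel constructed such generators, also for samplers of low entropy, from hardness for nondeterministic circuits with $\mathsf{NP}$ gates \cite{AS}. Applebaum, Artemenko, Shaltiel, and Yang constructed non-Boolean generators from hardness for nondeterministic circuits \cite{AASY}. We follow their idea of choosing a hash function pseudorandomly. Our seed length is governed by the information density rather than by the output length or entropy. Our assumption is implied by theirs, and it is necessary for our problem. As far as we know, no necessary and sufficient condition was known.

The key idea is that the quality of a codebook can be measured by entropies of samplable distributions. Thus it suffices to derandomize entropy. We use the Nisan--Wigderson generator \cite{NW} with pairwise independent shifts \cite{STV}, and we analyze it by the MWU algorithm. The analysis produces a \emph{difference} of two entropies, whereas the converse only gives hardness for a \emph{single} entropy. These two problems are complete for statistical zero knowledge and for its non-interactive version, respectively \cite{GV,GSV}, and they are not known to be equivalent. Lemma~\ref{lem:collapse} closes this gap for the functions that we need. Its use of an average over random queries as advice is inspired by \cite{FF,SU}.

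\textit{Notation:} Logarithms are to base $2$, and $h_2$ is the binary entropy function. The letter $U$ denotes a uniform bit string of the required length. The total variation distance is $\dv$. The size of a circuit counts its inputs, outputs, and gates of fan-in two. A circuit that is given too long a string reads a prefix of it. For a circuit $T(z,r)$, we write $H_T(z):=H(T(z,U))$. The class $\mathsf{E}$ consists of the functions $f:\bits^*\to\bits$ computable in time $2^{O(m)}$ on inputs of length $m$, and $f_m$ is the restriction of $f$ to that length.

\section{Problem formulation}
A \emph{system of size $s$} is a pair of circuits of total size at most $s$. The first is a sampler $S$, and $P$ is the distribution of $S(U)$. The second takes $x$ and uniform bits, and $W_x$ is the distribution of its output. For a codebook ${\cal C}=(x_1,\ldots,x_L)$, let
$$W_P:=\sum_xP(x)W_x,\qquad W_{\cal C}:=\frac1L\sum_{l=1}^LW_{x_l}.$$
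For $(X,Y)$ distributed as $P(x)W_x(y)$, the information density is $\imath:=\log(W_X(Y)/W_P(Y))$.

In the next two definitions, $c$ is a positive integer constant, $s\ge2$, and $0\le k\le s$. The maps are computed from $s$, $k$, and their argument by one deterministic algorithm in time $\poly(s)$. They do not depend on the system, and neither does the function $\varepsilon(s)$, which is required to tend to $0$.

\begin{definition}(Universal resolvability code)\label{def:res}
This is a family of maps $G_{s,k}:\bits^{k+c\lceil\log s\rceil}\to\bits^s$ such that, for every system of size $s$, the codebook ${\cal C}=(S(G_{s,k}(u)))_u$ satisfies
$$\dv(W_P,W_{\cal C})\le\Pr[\imath>k]+\varepsilon(s).$$
\end{definition}

\begin{definition}(Universal seeded channel code)\label{def:ch}
This is a family of maps $F_{s,k}:\bits^{c\lceil\log s\rceil}\times\bits^k\to\bits^s$ with the following property for every system of size $s$. If a uniform message $u$ is sent as $S(F_{s,k}(j,u))$, where the uniform seed $j$ is known to the receiver, then maximum likelihood decoding errs with probability at most
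$$\Pr[\imath\le k+\log s]+\varepsilon(s).$$
\end{definition}

Our goal is to characterize the existence of these codes by the following model of computation. It is the non-uniform version of the problem Entropy Approximation \cite{GSV}.

\begin{definition}(Entropy circuit)\label{def:ent}
A circuit $T$ is an entropy circuit for $f_m$ if there is an integer $\tau$ such that $H_T(z)>\tau+1$ whenever $f_m(z)=1$, and $H_T(z)<\tau-1$ whenever $f_m(z)=0$. We say that $\mathsf{E}$ is hard for entropy circuits if there are $f\in\mathsf{E}$ and $\varepsilon>0$ such that, for all large $m$, $f_m$ has no entropy circuit of size at most $2^{\varepsilon m}$.
\end{definition}

We use two known reductions. Each is a deterministic algorithm that maps samplers to samplers, in time polynomial in their size and in a parameter $t$.

\begin{proposition}(Reduction of one entropy \cite{GSV})\label{prop:one}
From a sampler $A$ and an integer $\tau$, we can compute a sampler $Z$ with outputs in some $\bits^\ell$ such that the following holds. If $H(A)>\tau+1$, then $Z$ is $2^{-t}$-close to uniform. If $H(A)<\tau-1$, then the support of $Z$ has at most $2^{\ell-t}$ elements.
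\end{proposition}

\begin{proposition}(Reduction of two entropies \cite{GV,SV})\label{prop:two}
From samplers $A$ and $B$, we can compute samplers $V_0$ and $V_1$ such that the following holds. If $H(A)\ge H(B)+2$, then $\dv(V_0,V_1)\ge1-2^{-t}$. If $H(B)\ge H(A)+2$, then $\dv(V_0,V_1)\le2^{-t}$.
\end{proposition}

When the given samplers depend on an input $z$, we obtain a single circuit with input $z$ by running the reduction and then evaluating its result. We make the output length independent of $z$ by appending uniform bits, which preserves all of the above properties.

\begin{remark}(Strength of the assumption)\label{rem:strength}
Apply Proposition~\ref{prop:one} with $t=2m$ to an entropy circuit for $f_m$. By the union bound over $z$, there is a string $y$ such that $f_m(z)=1$ exactly when $y$ is in the support of $Z_z$. This gives a nondeterministic circuit of polynomially related size. Hence the standard assumption that $\mathsf{E}$ requires exponential-size nondeterministic circuits for all large lengths implies that $\mathsf{E}$ is hard for entropy circuits.
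\end{remark}

\section{Multiplicative weight update algorithm}
In this section, we review the version of the MWU algorithm that we need. It is a form of the hard-core lemma \cite{Impagliazzo} with capped weights \cite{DW}. In contrast to \cite{TW}, the algorithm appears only in the analysis, so its running time does not matter.

Let $\Omega$ be a finite set with the uniform distribution, let $\chi:\Omega\to\{-1,1\}$, and let ${\cal F}$ be a set of functions from $\Omega$ to $[-1,1]$. One player chooses weights $\mu:\Omega\to[0,1]$. The other responds with $p\in{\cal F}$ and gains $\E[\mu\chi p]$.

\begin{algorithm}[t]
\caption{MWU algorithm with capped weights}\label{alg}
\begin{algorithmic}
\STATE Fix $\gamma,\delta\in(0,1]$, and set $u(\omega)=-1$ for $\omega\in\Omega$.
\STATE For $l=1,2,\ldots$:
\STATE 1. Set $\mu=\min\{1,e^{-u}\}$. Stop if $\E\mu<\delta$.
\STATE 2. Choose $p_l\in{\cal F}$ with $\E[\mu\chi p_l]\ge\gamma$.
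\STATE 3. Replace $u$ by $u+\gamma\chi p_l$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}(MWU margin)\label{lem:mwu}
Suppose that every $\mu$ with $\E\mu\ge\delta$ has a response of gain at least $\gamma$. Then Algorithm~\ref{alg} stops after choosing at most $4/\gamma^2$ functions, and $\chi\sum_lp_l>1/\gamma$ outside a set of density less than $\delta$.
\end{lemma}

A proof is given in Appendix~\ref{app:mwu}.

\section{Entropy-preserving generator}\label{sec:gen}
In this section, we construct the following object from the hardness assumption.

\begin{definition}(Entropy-preserving generator)\label{def:gen}
This is a deterministic algorithm that, given $N\ge2$, outputs in time $\poly(N)$ a list ${\cal Z}_N$ of $N$-bit strings, indexed by seeds of $O(\log N)$ bits, such that every circuit $T$ of size at most $N$ satisfies
$$\big|\E_{z\in{\cal Z}_N}H_T(z)-\E_{z\in\bits^N}H_T(z)\big|\le1/N.$$
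\end{definition}

We begin with a standard random self-reduction; see e.g.\ \cite{STV}. We include a proof in Appendix~\ref{app:rsr}.

\begin{lemma}(Random self-reduction)\label{lem:rsr}
Let $f\in\mathsf{E}$ and let $m$ be large. There is a function $g:\bits^\nu\to\bits$ with $m\le\nu\le4m$ whose truth table is computable in time $2^{O(m)}$. Moreover, a circuit of size $\poly(m)$ maps $z\in\bits^m$ and $R\in\bits^\nu$ to queries $\omega_1,\ldots,\omega_d$, where $3\le d\le4m^2$, such that
$$f_m(z)=g(\omega_1)\oplus\cdots\oplus g(\omega_d).$$
For fixed $z$ and uniform $R$, each $\omega_j$ is uniform.
\end{lemma}

The next lemma turns a difference of entropies that computes $g$ on most inputs into one entropy that computes $f_m$ on all inputs.

\begin{lemma}(From two entropies to one)\label{lem:collapse}
Let $f$, $g$, and $d$ be as in Lemma~\ref{lem:rsr}, and let $\chi=2g-1$. Suppose that circuits $A$ and $B$ of size at most $\Lambda$, where $\Lambda\ge m$, satisfy
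\begin{equation}\label{eq:gap}
\chi(\omega)\big(H_A(\omega)-H_B(\omega)\big)\ge2
\end{equation}
outside a set of density at most $1/(20d^2)$. If $m$ is large, then $f_m$ has an entropy circuit of size at most $\Lambda^{c_1}$, where $c_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Call $\omega$ good if \eqref{eq:gap} holds. Apply Proposition~\ref{prop:two} with $t=m$ to the ordered pairs $(A,B)$ and $(B,A)$ at input $\omega$. We regard the two resulting pairs of samplers as binary-input channels $V^{\omega,0}$ and $V^{\omega,1}$. For good $\omega$, the two output distributions of $V^{\omega,v}$ have distance at most $2^{-m}$ if $v=g(\omega)$, and at least $1-2^{-m}$ otherwise.

Consider the graph on $\mathbb{Z}_d\times\bits$ with $4d$ edges $e=(j,a,v)$, where $e$ joins $(j,a)$ and $(j+1,a\oplus v)$. On input $z$, the circuit $T$ draws $R$ and computes $\omega_1,\ldots,\omega_d$. It puts an independent uniform bit $\beta_e$ on each edge $e=(j,a,v)$, and sends $\beta_e$ through $V^{\omega_j,v}$ to get $Y_e$. Let $\Sigma\in\bits^{2d}$ list, for each vertex, the parity of the bits on its edges. The output of $T$ is $(R,Y,\Sigma)$, where $Y=(Y_e)_e$. Thus
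\begin{equation}\label{eq:chain}
H_T(z)=\nu+H(Y|R)+H(\Sigma|Y,R).
\end{equation}

First, the term $H(Y|R)$ does not depend on $z$. Indeed, the $Y_e$ are independent given $R$. The entropy of each of them depends only on $v$ and on one query $\omega_j$, and this query is uniform for every $z$.

Next, fix a value of $R$ for which all queries are good. Let ${\cal K}$ be the set of the $2d$ edges with $v=g(\omega_j)$, and let ${\cal O}$ be the set of the other edges. By Fano's inequality,
\begin{align*}
0&\le H(\Sigma|Y)-H(\Sigma|Y,\beta_{\cal O})\\
&\le H(\beta_{\cal O}|Y)\le2d\,h_2(2^{-m}).
\end{align*}
The mutual information of a binary-input channel with uniform input is at most the distance between its output distributions; see \eqref{eq:js} below. Hence
\begin{align*}
0&\le H(\Sigma|\beta_{\cal O})-H(\Sigma|Y,\beta_{\cal O})\\
&\le\sum_{e\in{\cal K}}I(\beta_e;Y_e)\le2d\,2^{-m}.
\end{align*}
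So $H(\Sigma|Y)=H(\Sigma|\beta_{\cal O})+o(1)$ as $m\to\infty$. The entropy $H(\Sigma|\beta_{\cal O})$ is the rank over $\mathbb{F}_2$ of the incidence matrix of ${\cal K}$, which is $2d$ minus the number of connected components. The edges of ${\cal K}$ form two cycles of length $d$ if $\bigoplus_jg(\omega_j)=0$, and one cycle of length $2d$ otherwise. Therefore
$$H(\Sigma|\beta_{\cal O})=2d-2+f_m(z).$$

Some query fails to be good with probability at most $1/(20d)$, and the conditional entropy of $\Sigma$ always lies in $[0,2d]$. These values of $R$ change the average by at most $1/10$. By \eqref{eq:chain}, there is a number $h$, independent of $z$, such that
$$|H_T(z)-h-f_m(z)|\le1/4.$$
Ten independent copies of $T$ form an entropy circuit for $f_m$ with $\tau=\lceil10h\rceil+4$. Its size is bounded by a fixed polynomial in $\Lambda$.
\end{proof}

\begin{theorem}(Generator from hardness)\label{thm:gen}
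If $\mathsf{E}$ is hard for entropy circuits, then an entropy-preserving generator exists.
\end{theorem}

\begin{proof}
Let $f$ and $\varepsilon$ be as in Definition~\ref{def:ent}. We may assume that $N$ is large, since we can list all strings for the finitely many other $N$. Set $m=c_2\lceil\log N\rceil$, where the integer constant $c_2\ge6$ is chosen at the end. Take $g$, $\nu$, and $d$ from Lemma~\ref{lem:rsr}, and let $\chi=2g-1$.

\emph{Construction.} Let $M=N^6$, $t=6\lceil\log N\rceil$, and $\nu'=\lceil6\nu/t\rceil\nu$. Then $t\le\nu$ and $\nu'=O(\log N)$. A random $\nu$-subset of $\{1,\ldots,\nu'\}$ meets a given one in at least $t$ points with probability at most
$$\binom{\nu}{t}\Big(\frac{\nu}{\nu'}\Big)^t\le\Big(\frac e6\Big)^t<\frac1M.$$
Thus greedy search finds, in time $\poly(N)$, $\nu$-subsets $I_1,\ldots,I_M$ whose pairwise intersections have fewer than $t$ points.

Identify $\bits^\nu$ with $\mathbb{F}_{2^\nu}$, and identify the indices $i\le M$ with distinct field elements. A seed consists of $\zeta\in\bits^{\nu'}$ and $\alpha,\alpha'\in\mathbb{F}_{2^\nu}$. Set
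$$\omega_i=\zeta|_{I_i}+\alpha i+\alpha',\qquad b_i=g(\omega_i).$$
For a uniform seed, the $\omega_i$ are uniform and pairwise independent. Divide the indices into $N$ groups of size $N^5$. The string $z$ consists of the parities of the $b_i$ in these groups. This defines ${\cal Z}_N$, and it is computable in time $\poly(N)$.

\emph{A response to every weight.} Suppose that a circuit $T$ violates Definition~\ref{def:gen}. Then $\phi:=H_T/N$ takes values in $[0,1]$, and its means over ${\cal Z}_N$ and $\bits^N$ differ by more than $N^{-2}$. Let $\mu:\bits^\nu\to[0,1]$ satisfy $\E\mu\ge1/N$.

Take independent uniform $\theta_i\in[0,1]$ and $e_i\in\bits$. To \emph{refresh} index $i$ means to replace $b_i$ by $e_i$ if $\theta_i<\mu(\omega_i)$. Let $\Phi_i$ be the mean of $\phi(z)$ when the first $i$ indices are refreshed. The events $\theta_i<\mu(\omega_i)$ are pairwise independent. By Chebyshev's inequality, none of them occurs in a given group with probability at most $1/(N^5\E\mu)\le N^{-4}$. Hence $z$ is $N^{-3}$-close to uniform when all indices are refreshed, and $|\Phi_0-\Phi_M|\ge N^{-2}/2$. So $|\Phi_{i-1}-\Phi_i|\ge N^{-8}/2$ for some $i$.

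Let $z^b$ be the string obtained by refreshing the indices below $i$ and setting $b_i=b$. Averaging over $\theta_i$ and $e_i$, we get
$$\Phi_{i-1}-\Phi_i=\tfrac12\E\big[\mu(\omega_i)\chi(\omega_i)\big(\phi(z^1)-\phi(z^0)\big)\big].$$
We can fix all the randomness other than $\zeta|_{I_i}$ without decreasing the absolute value of this expectation. Then $\omega:=\omega_i$ is still uniform. Every bit with an index other than $i$, refreshed or not, is now a function of fewer than $t$ bits of $\omega$. By tabulating these functions, we compute $z^0(\omega)$ and $z^1(\omega)$ by circuits of size $O(M2^t)=O(N^{12})$.

Let ${\cal F}$ be the set of all functions $p(\omega)=\phi(z^1(\omega))-\phi(z^0(\omega))$ in which $z^0$ and $z^1$ are circuits of this size. Since we may exchange $z^0$ and $z^1$, we have shown that some $p\in{\cal F}$ satisfies $\E[\mu\chi p]\ge N^{-8}$.

\emph{Combining the responses.} Apply Lemma~\ref{lem:mwu} with $\gamma=N^{-8}$ and $\delta=1/N$. We get at most $4N^{16}$ functions $p_l$, given by circuits $z_l^0$ and $z_l^1$. Let $A(\omega)$ output independent samples of $T(z_l^1(\omega),U)$ for all $l$, and define $B(\omega)$ in the same way from the $z_l^0$. Entropy is additive, so
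$$\chi\,(H_A-H_B)=N\chi\sum_lp_l\ge2$$
outside a set of density less than $1/N$. For large $N$, we have $1/N\le1/(20d^2)$, and $A$ and $B$ have size at most $N^{29}$. By Lemma~\ref{lem:collapse}, $f_m$ has an entropy circuit of size at most $N^{29c_1}$. This is at most $2^{\varepsilon m}$ if $c_2\ge29c_1/\varepsilon$, which is a contradiction.
\end{proof}

\section{Single-shot bounds}
In this section, we derive codes from an entropy-preserving generator. We first show that such a generator preserves more than entropy.

For a binary-input channel $V=(V_0,V_1)$, let
$$\bar V=\frac{V_0+V_1}{2},\qquad w=\frac{V_0-V_1}{V_0+V_1}.$$
For a function $\psi$ on $[-1,1]$, write $\psi[V]:=\sum_y\bar V(y)\psi(w(y))$, where the sum is over the support of $\bar V$. The choice $\psi(w)=|w|$ gives $\Delta(V):=\dv(V_0,V_1)$. We write $\E_{\cal Z}$ and $\E_U$ for the means over $z\in{\cal Z}_N$ and $z\in\bits^N$.

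\begin{lemma}(Preserved functionals)\label{lem:test}
Suppose that ${\cal Z}_N$ comes from an entropy-preserving generator. Let the channels $V^z$ be sampled by one circuit of size at most $\sqrt N$, which takes $z$ and the channel input. For large $N$,
\begin{equation}\label{eq:sqrt}
\big(\E_{\cal Z}\Delta(V^z)\big)^2\le2\,\E_U\Delta(V^z)+4/N.
\end{equation}
Moreover, for every even continuous $\psi$,
\begin{equation}\label{eq:psi}
\big|\E_{\cal Z}\psi[V^z]-\E_U\psi[V^z]\big|\to0
\end{equation}
as $N\to\infty$, uniformly over such circuits.
\end{lemma}

\begin{proof}
For $0<b\le1$, let
\begin{align*}
\kappa_b(w)&=(1+bw)\log(1+bw)+(1-bw)\log(1-bw)\\
&=\frac1{\ln2}\sum_{j\ge1}\frac{(bw)^{2j}}{j(2j-1)}.
\end{align*}
The mixtures $Q_\pm=\frac{1\pm b}2V_0+\frac{1\mp b}2V_1$ equal $(1\pm bw)\bar V$. Expanding their entropies gives
$$\kappa_b[V]=2H(\bar V)-H(Q_+)-H(Q_-).$$
For a fixed dyadic rational $b$ and large $N$, these three distributions are sampled by circuits of size at most $N$. Thus the difference in \eqref{eq:psi} is at most $4/N$ for $\psi=\kappa_b$.

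The series and $\kappa_1(1)=2$ give $w^2\le\kappa_1(w)\le2|w|$. Hence
\begin{equation}\label{eq:js}
\Delta(V)^2\le2H(\bar V)-H(V_0)-H(V_1)\le2\Delta(V),
\end{equation}
and \eqref{eq:sqrt} follows by Jensen's inequality.

For \eqref{eq:psi}, it suffices to show that the constants and the $\kappa_b$ with dyadic $b$ span a dense subspace of the continuous functions on $[0,1]$. Suppose that a finite signed measure annihilates all of them. Its integral of $\kappa_b$ is a power series in $b$ that vanishes on a dense subset of $(0,1)$. So all its even moments vanish, and it is zero by the Weierstrass theorem. Density follows from the Hahn--Banach theorem.
\end{proof}

\begin{theorem}(Single-shot bound for channel resolvability)\label{thm:res}
If an entropy-preserving generator exists, then a universal resolvability code exists. For all large $s$, this code also satisfies
\begin{equation}\label{eq:fast}
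\dv(W_P,W_{\cal C})\le\sqrt{2\Pr[\imath>k]}+2/s.
\end{equation}
\end{theorem}

\begin{proof}
Let $K=k+4\lceil\log s\rceil$ and $N=s^5$. A prefix of $z\in\bits^N$ specifies an affine map $h_z:\mathbb{F}_2^K\to\mathbb{F}_2^s$. Let $V_0^z$ be the output distribution of the codebook $(S(h_z(u)))_u$, and let $V_1^z=W_P$. These are sampled by a circuit of size $O(s^2)$, which is at most $\sqrt N$ for large $s$.

For uniform $z$, the codewords are pairwise independent with distribution $P$, so the usual soft covering argument applies \cite{Hayashi,Cuff}. Let $W'_x$ be the part of $W_x$ on which $W_x(y)\le2^kW_P(y)$. The discarded part has mean mass $\Pr[\imath>k]$, both in $V_0^z$ and in $W_P$. The average of $W'_x(y)$ over the codewords has variance at most
$$2^{-K}\,\E\big[W'_X(y)^2\big]\le2^{k-K}W_P(y)^2.$$
Summing the standard deviations over $y$, we get
\begin{equation}\label{eq:soft}
\E_U\Delta(V^z)\le\Pr[\imath>k]+\frac1{2s^2}.
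\end{equation}

Define $G_{s,k}(j,u)=h_{z_j}(u)$, where $z_j$ is the string in ${\cal Z}_N$ with seed $j$. Its argument has $k+O(\log s)$ bits, and we add unused bits to reach the length in Definition~\ref{def:res}. By convexity,
$$\dv(W_P,W_{\cal C})\le\E_{\cal Z}\Delta(V^z).$$
Both claims follow from \eqref{eq:soft} and Lemma~\ref{lem:test}.
\end{proof}

\begin{remark}(Noiseless channel)
For a sampler with $\ell$ output bits and a noiseless channel, $\Pr[\imath>\ell+2\log s]\le s^{-2}$. Thus \eqref{eq:fast} gives a non-Boolean pseudorandom generator with seed length $\ell+O(\log s)$ and error $O(1/s)$, assuming only that $\mathsf{E}$ is hard for entropy circuits.
\end{remark}

\begin{theorem}(Single-shot bound for channel coding)\label{thm:ch}
If an entropy-preserving generator exists, then a universal seeded channel code exists.
\end{theorem}

\begin{proof}
Take $K=k$ in the previous construction, and define $F_{s,k}(j,u)=h_{z_j}(u)$. For fixed $z$, let $J$ be the uniform message, $Y$ the channel output, and $\pi_z(\cdot|Y)$ the posterior of $J$. Maximum likelihood decoding succeeds with probability at least
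$$q(z):=\E\sum_u\pi_z(u|Y)^2=\E\,\pi_z(J|Y).$$
On input $\beta\in\bits$, let $V^z$ output $(Y,a,\beta\oplus\langle a,J\rangle)$, where $a\in\mathbb{F}_2^k$ is uniform. For this channel,
$$|w|=\Big|\sum_u\pi_z(u|Y)(-1)^{\langle a,u\rangle}\Big|.$$
By Parseval's identity, $q(z)=\psi[V^z]$ for $\psi(w)=w^2$. Hence \eqref{eq:psi} gives $\E_{\cal Z}q\ge\E_Uq-o(1)$.

We bound $\E_Uq$ as in \cite{YAG}. For uniform $z$, each codeword $X_u$ with $u\ne J$ has distribution $P$ and is independent of $(X_J,Y)$. So the conditional mean of $W_{X_u}(Y)$ is $W_P(Y)$. By Jensen's inequality,
\begin{align*}
\E_Uq&=\E\frac{W_{X_J}(Y)}{\sum_uW_{X_u}(Y)}\ge\E\frac1{1+2^{k-\imath}}\\
&\ge1-\Pr[\imath\le k+\log s]-1/s.\qedhere
\end{align*}
\end{proof}

\section{Converse and equivalence}
In this section, we obtain a hard function from a universal code. If membership in the codebook had a small entropy circuit, then we could build a channel that treats the codewords differently from typical inputs. This channel is a one-sided randomized encoding; see \cite{AR} for the relation of such encodings to zero knowledge.

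\begin{theorem}(Equivalence)\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item A universal resolvability code exists.
\item A universal seeded channel code exists.
\item An entropy-preserving generator exists.
\item $\mathsf{E}$ is hard for entropy circuits.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:gen}, \ref{thm:res}, and \ref{thm:ch}, it remains to derive statement 4 from each of statements 1 and 2. Let $c$ be the constant of the code. For large $m$, set $s=2^{\lfloor m/(2c)\rfloor}\ge m$.

\emph{Case of resolvability.} Take $k=2$, and let ${\cal B}$ be the set of $m$-bit prefixes of the values of $G_{s,2}$. Then $|{\cal B}|\le4\cdot2^{m/2}$. Let $f_m$ be the indicator of the complement of ${\cal B}$. Enumerating the code shows that $f\in\mathsf{E}$.

Suppose that $f_m$ has an entropy circuit of size at most $2^{\varepsilon m}$. Apply Proposition~\ref{prop:one} with $t=2m$ to get samplers $Z_z$. Let $S$ output the first $m$ bits of its input, and let $W_z$ be the distribution of $Z_z$. If $\varepsilon$ is a sufficiently small constant, this is a system of size $s$ for all large $m$.

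Let $Q$ be the uniform distribution on the output alphabet, and let $\eta=2^{-m}|{\cal B}|+2^{-2m}$. The joint distribution of $(X,Y)$ is $\eta$-close to $P\times Q$. So $W_P$ is $\eta$-close to $Q$, and the joint distribution is $2\eta$-close to $P\times W_P$. Under $P\times W_P$, the event $\imath>2$ has probability at most $\Pr[\imath>2]/4$. Therefore $\Pr[\imath>2]\le8\eta/3$, and Definition~\ref{def:res} gives $\dv(W_P,W_{\cal C})=o(1)$.

On the other hand, all codewords are in ${\cal B}$. Thus the support of $W_{\cal C}$ has probability at most $2^m2^{-2m}$ under $Q$, and
$$\dv(W_P,W_{\cal C})\ge1-\eta-2^{-m}.$$
This is a contradiction for every large $m$.

\emph{Case of channel coding.} Take $k=1$, and let ${\cal B}$ be the set of $m$-bit prefixes of the values of $F_{s,1}$. Now let $f_m$ be the indicator of ${\cal B}$ itself. As before, $f\in\mathsf{E}$, and an entropy circuit of size at most $2^{\varepsilon m}$ gives samplers $Z_z$ with outputs in $\bits^\ell$. Let $S$ output the first $m+\ell$ bits $(z,v)$ of its input, and let the channel output $Z_z\oplus v$. For small $\varepsilon$, this is a system of size $s$, and $W_P$ is uniform.

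For $z\notin{\cal B}$, the support of $Z_z$ has at most $2^{\ell-2m}$ elements. Those of probability at most $2^{m-\ell}$ have total mass at most $2^{-m}$. Hence $\Pr[\imath\le m]\le2^{-m}(|{\cal B}|+1)$. Since $1+\log s\le m$, Definition~\ref{def:ch} gives an error probability of $o(1)$. However, every codeword has $z\in{\cal B}$, so its output is $2^{-2m}$-close to uniform. The error probability is then at least $1/2-2^{-2m}$, which is a contradiction.
\end{proof}

\section{Asymptotic results}
In this section, we consider block length $n$. A sequence of inputs $P_n$ and channels $W_n$ is \emph{samplable} if it is given by systems of size $\poly(n)$. Let $\overline I$ and $\underline I$ be the limit superior and the limit inferior in probability of $\imath/n$ \cite{HV}.

\begin{theorem}(General channels)\label{thm:general}
Suppose that $\mathsf{E}$ is hard for entropy circuits, and let $(P_n,W_n)$ be samplable. Every rate above $\overline I$ is achievable for resolvability. Every positive rate below $\underline I$ is achievable for channel coding with $O(\log n)$ shared random bits. In both cases the error tends to $0$, and the encoder is deterministic and runs in polynomial time given the input sampler.
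\end{theorem}

\begin{proof}
Choose a rational $R'$ strictly between the given rate and $\overline I$ (respectively $\underline I$). Apply Theorem~\ref{thm:main} with $k=\lceil nR'\rceil$ and a sufficiently large polynomial $s=s(n)$. Then $\log s=O(\log n)$, and the probability in Definition~\ref{def:res} (respectively Definition~\ref{def:ch}) tends to $0$.
\end{proof}

For a DMC, we obtain a polynomial-time version of the main theorem of \cite{TW} for samplable inputs.

\begin{theorem}(DMC with general input distribution)\label{thm:dmc}
Suppose that $\mathsf{E}$ is hard for entropy circuits. Let $W$ be a DMC with capacity $C(W)$, and let $\kappa,b>0$. There is a deterministic polynomial-time map $G$ on at most $n(C(W)+\kappa)$ bits such that, for large $n$ and every sampler $S$ of size at most $n^b$ with distribution $P_n$ on ${\cal X}^n$, the codebook ${\cal C}=(S(G(u)))_u$ satisfies
$$\dv(W^n_{P_n},W^n_{\cal C})=O(n^{-1/2}).$$
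\end{theorem}

\begin{proof}
Choose a channel $\tilde W$ whose entries are dyadic with $O(\log n)$ bits and satisfy $|\tilde W_x(y)-W_x(y)|\le n^{-2}W_x(y)$. Then $\tilde W^n$ has a circuit of size $\poly(n)$, and replacing $W^n$ by $\tilde W^n$ changes each output distribution by at most $1/n$. Let $Q$ be the capacity-achieving output distribution of $W$. The information density for $\tilde W^n$ is
$$\log\frac{\tilde W^n_X(Y)}{W^n_X(Y)}+\log\frac{W^n_X(Y)}{Q^n(Y)}+\log\frac{Q^n(Y)}{\tilde W^n_{P_n}(Y)}.$$
The first term is at most $1$. Since $D(W_x\|Q)\le C(W)$ for all $x$, Chebyshev's inequality shows that the second exceeds $n(C(W)+\kappa/4)$ with probability $O(1/n)$, uniformly in the input. By Markov's inequality, the third exceeds $n\kappa/4$ with probability at most $2^{-n\kappa/4}$. We apply \eqref{eq:fast} with $s=\poly(n)$ and $k=\lceil nR'\rceil$, where $R'$ is a rational number strictly between $C(W)+\kappa/2$ and $C(W)+\kappa$.
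\end{proof}

The converse in Theorem~\ref{thm:main} uses universality and a specially designed channel. The next result uses neither.

\begin{proposition}(Lower bound from one DMC)\label{prop:barrier}
Let $W$ be a DMC with $C(W)>0$, and let $0<R<\log|{\cal X}|$. Suppose that a deterministic polynomial-time algorithm maps a sampler for $P_n$ on ${\cal X}^n$ and an index $u\in\bits^{\lfloor nR\rfloor}$ to a codeword. Suppose that, for every $b$ and all large $n$, the resulting codebook satisfies $\dv(W^n_{P_n},W^n_{\cal C})\le1/10$ for all samplers of size at most $n^b$. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
\end{proposition}

\begin{proof}
By Williams' theorem \cite{Williams}, it suffices to approximate the acceptance probability of every polynomial-size circuit $D$ with $m$ inputs, within $1/6$, in deterministic time $2^{(1-\varepsilon)m}\poly(m)$ for a fixed $\varepsilon>0$.

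Choose letters $a_0,a_1$ with $W_{a_0}\ne W_{a_1}$. For some constant $r$, a test on $r$ outputs distinguishes $r$ copies of $a_0$ from $r$ copies of $a_1$, with both errors at most $1/40$. Let the sampler write a uniform $v\in\bits^m$ in base $|{\cal X}|$ and append $r$ copies of $a_{D(v)}$. The block length is $n=\lceil m/\log|{\cal X}|\rceil+r$.

Let ${\cal A}$ be the event that the test on the last $r$ outputs answers $1$. Then $W^n_{\cal C}({\cal A})$ is within $1/10+1/40$ of $\Pr[D(U)=1]$. By enumerating the codewords and using a fixed finite table, we compute $W^n_{\cal C}({\cal A})$ within $1/40$ in time $2^{nR}\poly(m)$. This suffices because $R<\log|{\cal X}|$.
\end{proof}

\section{Classical-quantum channels}
In this section, the sampler is still classical, but the channel is a quantum circuit. Quantum circuits use Hadamard, $\pi/8$, and CNOT gates, take classical inputs, and may discard qubits. Now $W_x$ is a density matrix, $H$ is the von Neumann entropy, and $\dv$ is the trace distance. Definitions~\ref{def:ent} and \ref{def:gen} extend to quantum circuits $T$ without change.

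In place of $\Pr[\imath>k]$, we use the smoothing error
$$\delta_k:=\min\sum_xP(x)\|W_x-W'_x\|_1.$$
The minimum is over states $\sigma$ and operators $0\preceq W'_x\preceq2^k\sigma$ of trace at most $1$. A \emph{universal classical-quantum resolvability code} is defined as in Definition~\ref{def:res}, with the bound
$$\dv(W_P,W_{\cal C})\le\sqrt{2\delta_k}+\varepsilon(s).$$

Proposition~\ref{prop:two} holds for quantum circuits. Indeed, the difference of quantum entropies reduces to state distinguishability \cite{BST}, and the latter can be polarized \cite{Watrous}. For Proposition~\ref{prop:one}, the following version is enough. It is a form of quantum entropy extraction (see \cite{BST}), and we prove it in Appendix~\ref{app:flat}.

\begin{lemma}(Reduction of one quantum entropy)\label{lem:flat}
Let a non-constant $f_m$ have a quantum entropy circuit of size $\Lambda$. Then a quantum circuit of size $\poly(\Lambda,m)$ prepares states $Z_z$ on a common space with the following properties as $m\to\infty$, uniformly in $z$. If $f_m(z)=1$, then $Z_z$ is $o(1)$-close to the maximally mixed state. If $f_m(z)=0$, then $Z_z$ has weight $1-o(1)$ on a subspace of relative dimension at most $2^{-2m}$.
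\end{lemma}

\begin{theorem}(Equivalence for classical-quantum channels)\label{thm:quantum}
A universal classical-quantum resolvability code exists if and only if $\mathsf{E}$ is hard for quantum entropy circuits.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:js} holds for states. Its left half follows from the quantum Pinsker inequality, and its right half is proved in \cite{BH}.

Assume the hardness. In Lemma~\ref{lem:collapse}, the $Y_e$ become quantum, while $R$, $\beta$, and $\Sigma$ stay classical. So all the conditional entropies in that proof remain nonnegative, and $H(\Sigma|Y)\le2d$. Fano's inequality is applied after the optimal measurement of $Y_e$. The other steps use the chain rule, data processing, and \eqref{eq:js}. Thus the lemma holds for quantum circuits. The proof of Theorem~\ref{thm:gen} uses only this lemma, the bound $0\le H_T\le N$, and additivity on independent copies. Hence there is a generator for quantum circuits, and it satisfies \eqref{eq:sqrt}.

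We use the code of Theorem~\ref{thm:res}. Let $\sigma$ and $W'_x$ attain $\delta_k$. For uniform $z$, let $\Gamma$ be the average of $W'_x$ over the codewords minus its mean. H\"older's inequality and pairwise independence give
\begin{align*}
\E\|\Gamma\|_1^2&\le\E\,\Tr\big[(\sigma^{-1/4}\Gamma\sigma^{-1/4})^2\big]\\
&\le2^{-K}\E\,\Tr\big[W'_X\sigma^{-1/2}W'_X\sigma^{-1/2}\big]\le2^{k-K},
\end{align*}
where inverses are taken on the support of $\sigma$. So \eqref{eq:soft} holds with $\delta_k$ in place of $\Pr[\imath>k]$. By \eqref{eq:sqrt}, the error is at most $\sqrt{2\delta_k}+2/s$ for large $s$.

Conversely, define ${\cal B}$, $f$, and $S$ as in the resolvability case of Theorem~\ref{thm:main}. If $f_m$ has a quantum entropy circuit of size at most $2^{\varepsilon m}$, let $W_z=Z_z$ be given by Lemma~\ref{lem:flat}. Taking $\sigma$ and all $W'_z$ to be maximally mixed shows that $\delta_2=o(1)$. Thus both $W_P$ and $W_{\cal C}$ are $o(1)$-close to the maximally mixed state. But $W_{\cal C}$ has weight $1-o(1)$ on the span of the subspaces for $z\in{\cal B}$, and this span has relative dimension at most $2^{-m}$. This is a contradiction for every large $m$.
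\end{proof}

\section{Conclusion}
For samplable inputs and channels, universal non-random coding for resolvability is possible in polynomial time exactly when $\mathsf{E}$ is hard for entropy circuits. Three questions remain. The first is whether the error can be made exponentially small; see \cite{AASY} for a related barrier. The second is whether the shared seed for channel coding can be removed when $k$ is large compared with $\log s$. The third is whether a weaker assumption suffices for DMCs, since there is a gap between Theorem~\ref{thm:dmc} and Proposition~\ref{prop:barrier}.

\appendix
\subsection{Proof of Lemma~\ref{lem:mwu}}\label{app:mwu}
Let $\Psi(u)=1-u$ for $u\le0$ and $\Psi(u)=e^{-u}$ for $u\ge0$. Its derivative is $-\min\{1,e^{-u}\}$, which is $1$-Lipschitz. So in each round
$$\Psi(u+\gamma\chi p_l)\le\Psi(u)-\gamma\mu\chi p_l+\gamma^2/2,$$
and $\E\Psi(u)$ decreases by at least $\gamma^2/2$. It starts at $2$ and stays positive, so there are at most $4/\gamma^2$ updates. At the end, $\E\mu<\delta$. Since $\mu=1$ wherever $u\le0$, we have $u=\gamma\chi\sum_lp_l-1>0$ outside a set of density less than $\delta$. \qed

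\subsection{Proof of Lemma~\ref{lem:rsr}}\label{app:rsr}
Let $l=\lceil\log m\rceil$ and $v=\lceil m/l\rceil$, and let $\mathbb{F}$ be the field of order $2^{3l}$. Fix ${\cal H}\subset\mathbb{F}$ of size $2^l$, and embed $\bits^m$ in ${\cal H}^v$ by blocks of $l$ bits. Let $\hat f:\mathbb{F}^v\to\mathbb{F}$ be the polynomial of individual degrees below $2^l$ that equals $f_m$ on $\bits^m$ and vanishes on the rest of ${\cal H}^v$. Its total degree is less than $D:=v2^l$, and $D\le2m^2<|\mathbb{F}|$.

Let $\mathrm{tr}:\mathbb{F}\to\mathbb{F}_2$ be the field trace, and define
$$g(\xi,a)=\mathrm{tr}(a\hat f(\xi)),\qquad(\xi,a)\in\mathbb{F}^v\times\mathbb{F}.$$
The input length $\nu=3l(v+1)$ lies between $m$ and $4m$ for large $m$. Interpolation computes $g$ in time $2^{O(m)}$.

Fix distinct nonzero $t_1,\ldots,t_D\in\mathbb{F}$. There are Lagrange coefficients $\lambda_j$ such that $\hat f(z)=\sum_j\lambda_j\hat f(z+t_jy)$ for all $z$ and $y$. Fix $a^*$ with $\mathrm{tr}(a^*)=1$. For $R=(y,b)\in\mathbb{F}^v\times\mathbb{F}$, we get
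$$f_m(z)=\bigoplus_{j=1}^D\big[g(z+t_jy,a^*\lambda_j+b)\oplus g(z+t_jy,b)\big].$$
Each of these $d=2D$ queries is uniform when $R$ is uniform. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
Let $\rho$ be the output state on input $z$, and let $a\le\Lambda$ be its number of qubits. Since $f_m$ is not constant, $0<\tau<a$. Under the spectrum of $\rho$, the logarithm of the eigenvalue has variance $O(a^2)$. By Chebyshev's inequality, there is an even $q=\poly(\Lambda,m)$ with $q\ge4m$ such that the eigenvalues of $\rho^{\otimes q}$ between $2^{-q(H(\rho)+1/2)}$ and $2^{-q(H(\rho)-1/2)}$ have total weight at least $1-1/m$. Let $\rho'$ be this part of $\rho^{\otimes q}$.

The circuit draws a uniform classical string, uses it to select a Clifford unitary on $qa$ qubits, and applies this unitary to $\rho^{\otimes q}$. It keeps a subsystem of dimension $d_1=2^{q(a+\tau)/2}$ and discards the rest, of dimension $d_2=2^{q(a-\tau)/2}$. The output $Z_z$ consists of the classical string and the kept subsystem.

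The Clifford group is a unitary $2$-design, and it can be sampled within distance $2^{-m}$ and implemented in polynomial size \cite{DLT}. Let $\rho'_1$ be the kept marginal of the rotated $\rho'$. For a $2$-design, the standard decoupling calculation \cite{ADHW} gives
$$\E\,\Tr[(\rho'_1)^2]\le\frac{(\Tr\rho')^2}{d_1}+\frac{\Tr[(\rho')^2]}{d_2}.$$
By the Cauchy--Schwarz inequality,
$$\E\Big\|\rho'_1-\frac{\Tr\rho'}{d_1}I\Big\|_1\le\sqrt{2^{q\tau}\,\Tr[(\rho')^2]}.$$
If $H(\rho)>\tau+1$, then $\Tr[(\rho')^2]\le2^{-q(\tau+1/2)}$, and the right side is at most $2^{-q/4}$. This proves the first property.

If $H(\rho)<\tau-1$, then $\rho'$ has rank at most $2^{q(\tau-1/2)}$. For every unitary, $\rho'_1$ then has rank at most $d_22^{q(\tau-1/2)}\le2^{-2m}d_1$. The direct sum of these supports over the classical strings proves the second property. \qed

\end{document}
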